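\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vect}{vec}
\newcommand{\bA}{\mathbf{A}} \newcommand{\bB}{\mathbf{B}} \newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}} \newcommand{\bE}{\mathbf{E}} \newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}} \newcommand{\bI}{\mathbf{I}} \newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}} \newcommand{\bM}{\mathbf{M}} \newcommand{\bN}{\mathbf{N}}
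\newcommand{\bP}{\mathbf{P}} \newcommand{\bQ}{\mathbf{Q}} \newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}} \newcommand{\bW}{\mathbf{W}} \newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}} \newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}} \newcommand{\bd}{\mathbf{d}} \newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bm}{\mathbf{m}} \newcommand{\br}{\mathbf{r}} \newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\V}{\mathcal{V}}

\title{A short proof of the rank deficiency theorem for variable projection in weighted low-rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection turns the Weighted Low-Rank Approximation (WLRA) problem into a nonlinear least-squares problem in a single matrix factor. Terray showed that the Jacobian matrix of this problem is rank deficient everywhere, and found its exact rank under a condition on the fully observed columns. He also showed that the Hessian matrix is rank deficient at stationary points, and described the nondegenerate local minimizers.

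We give a short, self-contained proof of these results, including the formulae for both matrices. The Jacobian and the Hessian are read off one exact expression for the increment of the residual, so no formula for the derivative of a projector or of a pseudo-inverse is needed. One inclusion of ranges gives the deficiency of the Jacobian and of its two terms, and one change of basis gives all the second-order statements. Two hypotheses of the original second-order results are relaxed along the way.
\end{abstract}

\tableofcontents

\section{Introduction}

Given a data matrix $\bX\in\mathbb{R}^{p\times n}$, a matrix $\bW$ of nonnegative weights of the same shape and an integer $1\le k\le\min(p,n)$, the Weighted Low-Rank Approximation (WLRA) problem reads
\begin{equation}\tag{P1}
\min_{\bA\in\mathbb{R}^{p\times k},\ \bB\in\mathbb{R}^{k\times n}}\ \frac12\,\Vert\sqrt{\bW}\odot(\bX-\bA\bB)\Vert_F^2\ ,
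\end{equation}
where the square root and the product $\odot$ are entrywise. A zero weight marks a missing entry. The variable projection method~\cite{GP} replaces $\bB$ by its optimal value $\widehat{\bB}$ for the given $\bA$. This leaves a residual $\br(\bA)$ and a cost $\psi(\bA)=\frac12\Vert\br(\bA)\Vert^2$. Second-order algorithms use the Jacobian $\bJ=-(\bM+\bL)$ of $\br$, its approximation $-\bM$ due to Kaufman~\cite{K}, or the Hessian $\bH$ of $\psi$.

The central result of Terray's monograph~\cite{T}, announced in its abstract, is that these matrices are systematically rank deficient. It is spread over several statements, which we call together the \emph{rank deficiency theorem}. With $k_{\bA}=\rank(\bA)$, they are as follows.
\begin{itemize}
\item For every $\bA$ and $\bW$, the matrices $\bM$, $\bL$ and $\bJ$ have nullity at least $k\,k_{\bA}$. Equality holds for $\bM$ and $\bJ$ if the columns of $\widehat{\bB}$ attached to fully observed columns of $\bX$ have rank $k$. The dependent columns can be located in advance \cite[Theorems 5.2--5.4]{T}.
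\item At a stationary point with $k_{\bA}=k$, the Hessian has nullity at least $k^2$. If it is positive definite in the remaining directions, the nullity is exactly $k^2$ and the point lies on a $k^2$-dimensional manifold of local minimizers \cite[Theorems 5.9, 5.10 and the discussion after them]{T}.
\end{itemize}

As recounted in~\cite{T}, the deficiency of $\bM$ was found by Ruhe~\cite{R} for $k=1$ and binary weights. Under full rank assumptions, it was proved for general $k$ by Okatani and Deguchi~\cite{OD} for binary weights and by Chen~\cite{C} for positive weights. Hong and Fitzgibbon~\cite{HF} analyse the symmetries of the Gauss-Newton matrix. We know of no proof of the whole theorem other than the one in~\cite{T}. That proof starts from the derivative formulae of Golub and Pereyra~\cite{GP} and differentiates the projector a second time, following Borges~\cite{B}. It then checks the null vectors of $\bM$, $\bL$ and $\bH$ by three separate computations, and treats minimizers with the constant rank theorem, following Eriksson et al.~\cite{E}.

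Other routes are known for parts of the theorem. When the eliminated linear problem has full column rank, the Hessian is a Schur complement of the joint Hessian, by implicit differentiation; see for instance \cite[Section 2.3]{MFP}. At a stationary point of an invariant function, the Hessian vanishes along the orbit \cite[Theorem 2]{L}. Rebjock and Boumal \cite[Section 1.2]{RB} obtain manifolds of minimizers from quotient maps and maps of constant rank. These arguments all require smoothness, whereas the statements on $\bM$, $\bL$ and $\bJ$ hold even where $\psi$ is discontinuous.

Our proof uses elementary linear algebra and Taylor's formula, and borrows three ideas. The first identity of Theorem~\ref{th:inc} comes from the perturbation theory of least squares, in the manner of Wedin~\cite{W}. The cancellation of the weights in the last step of Theorem~\ref{th:jac} is also the last step of Terray's proof. The change of basis in Theorem~\ref{th:stat} is the usual affine chart of the Grassmann manifold. The main simplification is the observation that the squared norm of the first identity already has the form of the Hessian formula, before any limit is taken.

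Section~\ref{sec:def} fixes the notation. Section~\ref{sec:vp} proves the theorem, first for the Jacobian and then for the Hessian. Section~\ref{sec:con} compares the proof with the earlier ones.

\section{Definitions and preliminaries}\label{sec:def}

\subsection{Linear algebra}

Matrices and vectors are set in bold type. We write $\ran(\bC)$, $\nul(\bC)$ and $\bC^+$ for the range, the null space and the Moore-Penrose inverse of $\bC$, and $\vect(\bC)$ for its stacked columns. Norms and inner products are the Euclidean or Frobenius ones. Recall that $\bC\bC^+=(\bC^+)^T\bC^T$ is the orthogonal projector onto $\ran(\bC)$, and that $\ran\big((\bC^+)^T\big)=\ran(\bC)$.

As in~\cite{T}, a matrix $\bD\in\mathbb{R}^{p\times k}$ is identified with the vector $\vect(\bD^T)$ of its successive rows. If $\bT$ has $pk$ columns, we put $\bT[\bD]=\bT\vect(\bD^T)$ and regard $\nul(\bT)$ as a subspace of $\mathbb{R}^{p\times k}$.

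\subsection{The variable projection functional}

Put $\bx=\vect(\sqrt{\bW}\odot\bX)$, and define the $pn\times kn$ matrix $\bF(\bA)$ by
\begin{equation*}
\bF(\bA)\vect(\bB)=\vect\big(\sqrt{\bW}\odot(\bA\bB)\big)\quad\text{for all }\bB\in\mathbb{R}^{k\times n}\ .
\end{equation*}
The map $\bF(.)$ is linear. Moreover, since $(\bA\bZ)\bB=\bA(\bZ\bB)$,
\begin{equation}\label{eq:mono}
\ran(\bD)\subset\ran(\bA)\ \Longrightarrow\ \ran\big(\bF(\bD)\big)\subset\ran\big(\bF(\bA)\big)\ .
\end{equation}
At a point $\bA$, which we usually omit from the notation, let
\begin{gather*}
\bF=\bF(\bA)\ ,\qquad \bP=\bF\bF^+\ ,\qquad \bP^\perp=\bI_{pn}-\bP\ ,\\
\widehat{\bb}=\vect(\widehat{\bB})=\bF^+\bx\ ,\qquad
\br=\bP^\perp\bx=\bx-\bF\widehat{\bb}\ ,\qquad
\psi(\bA)=\tfrac12\Vert\br\Vert^2\ .
\end{gather*}
By~\eqref{eq:mono}, $\psi(\bA)$ depends only on $\ran(\bA)$. Define four $pn\times pk$ matrices by
\begin{equation}\label{eq:UML}
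\begin{aligned}
\bU[\bD]&=\bF(\bD)\widehat{\bb}\ , &\qquad \bM[\bD]&=\bP^\perp\bF(\bD)\widehat{\bb}\ ,\\
\bL[\bD]&=(\bF^+)^T\bF(\bD)^T\br\ , &\qquad \bJ&=-(\bM+\bL)\ .
\end{aligned}
\end{equation}
They are defined for every $\bA$. They are the matrices of \cite[Subsection 5.2]{T}, because the derivative of the linear map $\bF(.)$ in the direction $\bD$ is $\bF(\bD)$. Finally, let
\begin{equation*}
\V=\big\{\bD\in\mathbb{R}^{p\times k}\ :\ \ran(\bD)\subset\ran(\bA)\big\}\ .
\end{equation*}
Each of the $k$ columns of $\bD$ ranges freely over $\ran(\bA)$, so $\dim\V=k\,k_{\bA}$. The orthogonal projection of any $\bD$ onto $\V^\perp$ is $\bD_\perp=(\bI_p-\bA\bA^+)\bD$.

\begin{definition}
The point $\bA$ is \emph{regular} if $\bF(.)$ has constant rank in a neighborhood of $\bA$.
\end{definition}

In particular, $\bA$ is regular if $\bF(\bA)$ has full column rank. The next fact is classical~\cite{GP}.

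\begin{lemma}\label{lem:smooth}
Near a regular point, $\bP$ and $\bF^+$, and hence $\br$ and $\psi$, are $C^\infty$ functions of $\bA$.
\end{lemma}
\begin{proof}
Select columns of $\bF$ that form a basis of its range at the given point, and let $\bC$ be the corresponding submatrix of $\bF(.)$. At nearby points these columns stay independent, and they still span the range because the rank is constant. Hence $\bP=\bC(\bC^T\bC)^{-1}\bC^T$ is smooth. A singular value decomposition of $\bF$ shows that $\bF\bF^T+\bP^\perp$ is invertible and that $\bF^+=\bF^T(\bF\bF^T+\bP^\perp)^{-1}$, which is therefore smooth too.
\end{proof}

\section{Rank deficiency in the variable projection framework}\label{sec:vp}

\subsection{Exact increments of the residual and of the cost function}

We first compare two arbitrary points $\bA$ and $\bA+\bD$. A tilde marks the quantities evaluated at $\bA+\bD$, so that $\widetilde{\bF}=\bF+\bF(\bD)$.

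\begin{theorem}\label{th:inc}
For any $\bA,\bD\in\mathbb{R}^{p\times k}$, put
\begin{equation*}
\bu=\bF(\bD)\widehat{\bb}\ ,\qquad \bm=\widetilde{\bP}^\perp\bu\ ,\qquad \bl=(\widetilde{\bF}^+)^T\bF(\bD)^T\br\ .
\end{equation*}
Then
\begin{align}
\br(\bA+\bD)&=\br-\bl-\bm\ ,\label{eq:incr}\\
\psi(\bA+\bD)&=\psi(\bA)-\langle\br,\bu\rangle+\tfrac12\Vert\bm\Vert^2-\tfrac12\Vert\bl\Vert^2+\langle\bu,\bl\rangle\ .\label{eq:incpsi}
\end{align}
\end{theorem}
\begin{proof}
Since $\bF^T\br=0$, we have $\bl=(\widetilde{\bF}^+)^T\widetilde{\bF}^T\br=\widetilde{\bP}\br$. Applying $\widetilde{\bP}^\perp$ to $\bx=\widetilde{\bF}\widehat{\bb}+\br-\bu$ gives
\begin{equation*}
\br(\bA+\bD)=\widetilde{\bP}^\perp\br-\widetilde{\bP}^\perp\bu\ ,
\end{equation*}
which is~\eqref{eq:incr}. The squared norm of this vector is
\begin{equation*}
\Vert\widetilde{\bP}^\perp\br\Vert^2-2\langle\widetilde{\bP}^\perp\br,\bu\rangle+\Vert\bm\Vert^2
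=\Vert\br\Vert^2-\Vert\bl\Vert^2-2\langle\br-\bl,\bu\rangle+\Vert\bm\Vert^2\ ,
\end{equation*}
which gives~\eqref{eq:incpsi}.
\end{proof}

Removing the tildes turns $\bm$ and $\bl$ into $\bM[\bD]$ and $\bL[\bD]$. At a regular point, Lemma~\ref{lem:smooth} shows that $\widetilde{\bP}-\bP$ and $\widetilde{\bF}^+-\bF^+$ are $\mathcal{O}(\Vert\bD\Vert)$. So is $\bF(\bD)$, and thus, as $\bD\to0$,
\begin{equation}\label{eq:first}
\bu=\bU[\bD]\ ,\qquad \bm=\bM[\bD]+\mathcal{O}(\Vert\bD\Vert^2)\ ,\qquad \bl=\bL[\bD]+\mathcal{O}(\Vert\bD\Vert^2)\ .
\end{equation}

\subsection{Computation and null space of the Jacobian matrix}

Substituting~\eqref{eq:first} into~\eqref{eq:incr} gives the formula of Golub and Pereyra~\cite{GP}.

\begin{corollary}
At a regular point, the Jacobian matrix of $\br(.)$ is $\bJ=-(\bM+\bL)$.
\end{corollary}

The next theorem contains Theorems 5.2 and 5.3 and Corollaries 5.3--5.5 of~\cite{T}. It assumes neither that $\bA$ is regular nor that $\bA$ has full rank. For a matrix $\bC$ with $n$ columns, let $\bC'$ be the submatrix made of the columns $j$ such that $\bW_{ij}>0$ for all $i$.

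\begin{theorem}\label{th:jac}
For every $\bA\in\mathbb{R}^{p\times k}$,
\begin{equation}\label{eq:null}
\V\subset\nul(\bM)\cap\nul(\bL)=\nul(\bJ)\ ,
\end{equation}
so that $\bM$, $\bL$ and $\bJ$ have rank at most $(p-k_{\bA})k$. If $\rank(\widehat{\bB}')=k$, then $\nul(\bM)=\nul(\bJ)=\V$, so that $\bM$ and $\bJ$ have rank exactly $(p-k_{\bA})k$.
\end{theorem}
\begin{proof}
Both terms of $\bJ$ contain the factor $\bP^\perp\bF(\bD)$:
\begin{equation*}
\bM[\bD]=\big(\bP^\perp\bF(\bD)\big)\widehat{\bb}\ ,\qquad
\bL[\bD]=(\bF^+)^T\big(\bP^\perp\bF(\bD)\big)^T\bx\ .
\end{equation*}
By~\eqref{eq:mono}, this factor is zero for $\bD\in\V$. For any $\bD$, we have $\bM[\bD]\in\ran(\bF)^\perp$ and $\bL[\bD]\in\ran(\bF)$, so their sum vanishes if and only if both do. This proves~\eqref{eq:null}.

Now suppose that $\rank(\widehat{\bB}')=k$ and $\bM[\bD]=0$. Then $\bF(\bD)\widehat{\bb}\in\ran(\bF)$, that is, $\sqrt{\bW}\odot(\bD\widehat{\bB})=\sqrt{\bW}\odot(\bA\bC)$ for some $\bC\in\mathbb{R}^{k\times n}$. Cancelling the positive weights gives $\bD\widehat{\bB}'=\bA\bC'$. Hence $\ran(\bD)=\ran(\bD\widehat{\bB}')\subset\ran(\bA)$, and $\bD\in\V$.
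\end{proof}

We deduce Theorem 5.4 of~\cite{T}, with a closed form for the matrix of coefficients. The symbol $\otimes$ is the Kronecker product.

\begin{corollary}\label{cor:columns}
Let $\bA_1$ and $\bA_2$ consist of the first $p-k$ and the last $k$ rows of $\bA$, and assume that $\bA_2$ is invertible. Let $\bT=[\,\bT_1\ \ \bT_2\,]$ be any one of $\bM$, $\bL$ and $\bJ$, where $\bT_2$ consists of the last $k^2$ columns. Then
\begin{equation*}
\bT_2=\bT_1\bZ\ ,\qquad\text{with }\ \bZ=-(\bA_1\bA_2^{-1})\otimes\bI_k\ .
\end{equation*}
\end{corollary}
\begin{proof}
Let $\bC\in\mathbb{R}^{k\times k}$ and $\bd=\vect(\bC^T)$. The matrix $\bA\bA_2^{-1}\bC$ lies in $\V$. Its two row blocks are $\bA_1\bA_2^{-1}\bC$ and $\bC$, with coordinates $-\bZ\bd$ and $\bd$. By~\eqref{eq:null}, $-\bT_1\bZ\bd+\bT_2\bd=0$, and $\bd$ is arbitrary.
\end{proof}

\begin{remark}
The proofs of Theorem~\ref{th:jac} and Corollary~\ref{cor:columns} use only the relations $\bF\bF^+=\bP$ and $\bF^+\bP=\bF^+$. They therefore remain valid when $\bF^+$ is replaced by the generalized inverse that~\cite{T} computes from a pivoted QR factorization. $\blacksquare$
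\end{remark}

\subsection{Computation and null space of the Hessian matrix}

The Hessian formula below is derived in \cite[Subsection 5.3]{T} when $\bF$ has full column rank. The case of constant rank is left open there.

\begin{theorem}\label{th:hess}
At a regular point, $\nabla\psi(\bA)=\big(\bW\odot(\bA\widehat{\bB}-\bX)\big)\widehat{\bB}^T$, and the Hessian matrix of $\psi$ is
\begin{equation}\label{eq:hess}
\bH=\bM^T\bM-\bL^T\bL+\bU^T\bL+\bL^T\bU\ .
\end{equation}
\end{theorem}
\begin{proof}
Substituting~\eqref{eq:first} into~\eqref{eq:incpsi} gives
\begin{equation*}
\psi(\bA+\bD)=\psi(\bA)-\langle\br,\bU[\bD]\rangle+\tfrac12\,q(\bD)+\mathcal{O}(\Vert\bD\Vert^3)\ ,
\end{equation*}
where
\begin{equation}\label{eq:q}
q(\bD)=\Vert\bM[\bD]\Vert^2-\Vert\bL[\bD]\Vert^2+2\langle\bU[\bD],\bL[\bD]\rangle
\end{equation}
is the quadratic form of the symmetric matrix~\eqref{eq:hess}. Since $\psi$ is smooth near $\bA$, this is its Taylor expansion. The gradient follows from $\langle\br,\bU[\bD]\rangle=\langle\bW\odot(\bX-\bA\widehat{\bB}),\bD\widehat{\bB}\rangle$.
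\end{proof}

We turn to the stationary points. The next theorem contains Theorems 5.9 and 5.10 of~\cite{T}.

\begin{theorem}\label{th:stat}
Let $\bA$ be a regular point of rank $k$ with $\nabla\psi(\bA)=0$. Then:

$(1)$ $\V\subset\nul(\bH)$, so that $\rank(\bH)\le(p-k)k$.

$(2)$ If $\bA$ is a local minimizer of $\psi$, then $\bH$ is positive semi-definite.

$(3)$ If $\bH$ is positive definite on $\V^\perp$, then $\bA$ is a non-strict local minimizer of $\psi$. Near $\bA$, the points at which $\psi$ takes the value $\psi(\bA)$ are exactly those of $\V$. Moreover,
\begin{equation*}
\nul(\bH)=\nul(\bJ)=\V\qquad\text{and}\qquad\rank(\bH)=\rank(\bJ)=(p-k)k\ .
\end{equation*}
\end{theorem}
\begin{proof}
For small $\bD$, the matrix $\bI_k+\bA^+\bD$ is invertible, and
\begin{equation*}
\bA+\bD=(\bA+\bN)(\bI_k+\bA^+\bD)\ ,\qquad\text{with }\ \bN=\bD_\perp(\bI_k+\bA^+\bD)^{-1}\ .
\end{equation*}
Thus $\bA+\bD$ and $\bA+\bN$ have the same range, and $\psi(\bA+\bD)=\psi(\bA+\bN)$. As the gradient is zero, $\psi(\bA+\bN)=\psi(\bA)+\frac12q(\bN)+\mathcal{O}(\Vert\bN\Vert^3)$. Since $\bN=\bD_\perp+\mathcal{O}(\Vert\bD\Vert\,\Vert\bD_\perp\Vert)$, we obtain
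\begin{equation}\label{eq:normal}
\psi(\bA+\bD)-\psi(\bA)=\tfrac12\,q(\bD_\perp)+\mathcal{O}\big(\Vert\bD\Vert\,\Vert\bD_\perp\Vert^2\big)\ .
\end{equation}

$(1)$: The left-hand side is also $\frac12q(\bD)+\mathcal{O}(\Vert\bD\Vert^3)$, so $q(\bD)=q(\bD_\perp)$ for all $\bD$. By polarization, the bilinear form of $\bH$ takes the same value at $(\bD,\bE)$ as at $(\bD_\perp,\bE_\perp)$. This value is zero for all $\bE$ when $\bD\in\V$.

$(2)$: At a local minimizer, $q(\bD)=\lim_{t\to0}2t^{-2}\big(\psi(\bA+t\bD)-\psi(\bA)\big)\ge0$.

$(3)$: Choose $\mu>0$ such that $q(\bD_\perp)\ge\mu\Vert\bD_\perp\Vert^2$ for all $\bD$. For small $\bD$, the right-hand side of~\eqref{eq:normal} is at least $\frac{\mu}{4}\Vert\bD_\perp\Vert^2$, and it is zero when $\bD_\perp=0$. So $\bA$ is a local minimizer, and near $\bA$ the minimum is attained exactly on $\bA+\V=\V$, which has dimension $k^2\ge1$.

Finally, $\nul(\bH)$ and $\nul(\bJ)$ contain $\V$, by $(1)$ and~\eqref{eq:null}. The form $q$ vanishes on $\nul(\bH)$, and also on $\nul(\bJ)=\nul(\bM)\cap\nul(\bL)$ by~\eqref{eq:q}. Since $q(\bD)\ge\mu\Vert\bD_\perp\Vert^2$, both spaces equal $\V$.
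\end{proof}

\begin{remark}
Corollary 5.9 and Theorem 5.10 of~\cite{T} assume that $\rank(\bJ)=(p-k)k$. By~\eqref{eq:null}, this means that $\nul(\bJ)=\V$, so that corollary is assertion $(1)$. The theorem is phrased in terms of $\bQ^T\bH\bQ$, where the columns of $\bQ$ form a basis of $\nul(\bJ)^\perp$. This matrix represents $q$ on $\V^\perp$, so the theorem follows from $(2)$ and $(3)$. In our formulation of $(3)$, the rank of $\bJ$ is a conclusion and need not be assumed. $\blacksquare$
\end{remark}

\begin{remark}
The Morse-Bott property \cite[Definition 1.1]{RB} asks that the local minimizers of value $\psi(\bA)$ form a submanifold around $\bA$, with tangent space $\nul(\bH)$ at $\bA$. In case $(3)$ they form, around $\bA$, an open subset of the linear space $\V=\nul(\bH)$ itself, so the property holds. $\blacksquare$
\end{remark}

\section{Conclusions and discussion}\label{sec:con}

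The table sets each step of the proof against its counterpart in~\cite{T}.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.22\textwidth}p{0.38\textwidth}p{0.29\textwidth}}
\hline
Statement & Proof in~\cite{T} & Present proof\\
\hline
Formulae for $\bJ$ and $\bH$ & First and second derivatives of $\bP$, derivative of $\bF^+$ & Identity~\eqref{eq:incr} and its squared norm\\
Deficiency of $\bM$, $\bL$, $\bJ$ & Separate Kronecker product computations for $\bM$ and $\bL$ & The common factor $\bP^\perp\bF(\bD)$ vanishes\\
Exact rank & Rank formula for a product, auxiliary matrix, dimension count, cancellation of weights & Cancellation of weights alone\\
Dependent columns & Column by column construction, verified for $\bM$ and for $\bL$ & Corollary of~\eqref{eq:null}\\
Deficiency of $\bH$, local minimizers & Substitution into~\eqref{eq:hess}, constant rank theorem, Lyusternik's theorem & Estimate~\eqref{eq:normal}\\
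\hline
\end{tabular}
\end{center}

Compared with the Schur complement route, Theorem~\ref{th:inc} needs no implicit differentiation and no invertible block, and it yields $\bJ$ and $\bH$ together in their final form. Compared with the quotient route, estimate~\eqref{eq:normal} needs no manifold theory. For the inclusion $\V\subset\nul(\bH)$ taken alone, the known argument along orbits \cite{L}\cite{RB} is as short as ours, and we claim no gain for that step. The advantage of~\eqref{eq:normal} is that it also settles minimality and identifies the set of minimizers.

The extension of~\eqref{eq:hess} to all regular points costs nothing, but it is a modest one. The matrix $\bF$ is block diagonal, and at a regular point each block has its generic rank. The new cases thus come from columns of $\bX$ with fewer than $k$ observed entries, which are fitted exactly.

The entrywise form of the weights was used only for the exact rank in Theorem~\ref{th:jac} and for the explicit gradient. All the other results of Section~\ref{sec:vp} rest on the linearity of $\bF(.)$ and on~\eqref{eq:mono}. They remain true, with the same proofs, when $\bY\mapsto\vect(\sqrt{\bW}\odot\bY)$ is replaced by any linear map. This covers correlated weights and matrix sensing.

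\begin{thebibliography}{99}

\bibitem{B} C. F. Borges, A full-Newton approach to separable nonlinear least squares problems and its application to discrete least squares rational approximation, \emph{Electron. Trans. Numer. Anal.} 35 (2009), 57--68.

\bibitem{C} P. Chen, Heteroscedastic low-rank matrix approximation by the Wiberg algorithm, \emph{IEEE Trans. Signal Process.} 56 (2008), 1429--1439.

\bibitem{E} J. Eriksson, P.-\AA. Wedin, M. E. Gulliksson and I. S\"oderkvist, Regularization methods for uniformly rank-deficient nonlinear least-squares problems, \emph{J. Optim. Theory Appl.} 127 (2005), 1--26.

\bibitem{GP} G. H. Golub and V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, \emph{SIAM J. Numer. Anal.} 10 (1973), 413--432.

\bibitem{HF} J. H. Hong and A. Fitzgibbon, Secrets of matrix factorization: approximations, numerics, manifold optimization and random restarts, \emph{Proc. IEEE ICCV} (2015), 4130--4138, with supplementary document.

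\bibitem{K} L. Kaufman, A variable projection method for solving separable nonlinear least squares problems, \emph{BIT} 15 (1975), 49--57.

\bibitem{L} X. Li, J. Lu, R. Arora, J. Haupt, H. Liu, Z. Wang and T. Zhao, Symmetry, saddle points, and global optimization landscape of nonconvex matrix factorization, arXiv:1612.09296.

\bibitem{MFP} S. Michelena, M. Ferreira Da Costa and J. Picheral, Local geometry of least squares for unmixing signals with parameter-dependent dictionaries, arXiv:2605.00585.

\bibitem{OD} T. Okatani and K. Deguchi, On the Wiberg algorithm for matrix factorization in the presence of missing components, \emph{Int. J. Comput. Vis.} 72 (2007), 329--337.

\bibitem{RB} Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

\bibitem{R} A. Ruhe, Numerical computation of principal components when several observations are missing, technical report, Ume\aa{} University, 1974.

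\bibitem{T} P. Terray, Variable projection framework for the reduced-rank matrix approximation problem by weighted least-squares, arXiv:2505.03347.

\bibitem{W} P.-\AA. Wedin, Perturbation theory for pseudo-inverses, \emph{BIT} 13 (1973), 217--232.

\end{thebibliography}

\end{document}
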